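# When Does Information Leakage Accumulate? Exact Constants and a Threshold for Smooth, Strongly Convex Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with an untrusted server, each message computed from a client's data spends privacy budget. Yin et al. (2023) reuse earlier messages so that half of the updates are free. We determine how much any protocol can save when the losses are convex, $L$-Lipschitz and smooth and the objective has a ridge term. Privacy is record-level $\rho$-zero-concentrated differential privacy.

Let $s$ be the error of releasing one averaged gradient with the whole budget, let $\kappa$ be the condition number, and let $d$ be the dimension. If $\kappa s/L\to0$, our protocol ends at a gradient of root-mean-square norm $(1+o(1))s$, so all of training costs as much as one gradient. If also $\rho/d\to0$, no protocol has a smaller constant. In the same regime, perturbing each gradient or FedProx update afresh loses a factor $\Omega(\log\kappa)$ in squared gradient norm, under any post-processing.

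The condition on $\kappa$ marks a threshold. If $\rho\le1$, $s/L\to0$ and $\kappa s/L\to\infty$, the best protocol loses an unbounded factor, of order between $\log(\kappa s/L)$ and its square. Finally, for each fixed family of such losses, we find the exact local minimax constant in the high-privacy, large-sample limit.

## 1 Introduction

In federated learning, clients train a shared model by sending updates to a server. If the server is not trusted, the whole sequence of a client's updates must be differentially private. The usual method adds noise to each update and sums the privacy costs, so longer training requires more noise per round.

Yin et al. (2023) reduce this cost with `Upcycled-FL`. Every second update replaces the local loss by a first-order approximation that the server can recover from earlier messages, which halves the leakage of a given number of updates. Their idea raises two questions. How much can reuse save? Is any of the accumulation unavoidable? The known minimax rates do not answer these questions, because they hide the constant and logarithmic factors at stake.

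We compare training with a simpler task, that of releasing the averaged gradient at one fixed point. With $N$ clients, $n$ records per client and budget $\rho$, the Gaussian mechanism does this with mean squared error
$$s^2=\frac{dL^2}{2\rho Nn^2}.$$
Like Yin et al., we measure a trained model by its expected squared gradient norm. The ratio of this error to $s^2$ is the price of using the data repeatedly. We show that it is governed by $\zeta=\kappa s/L$. When $s/L\to0$, $\rho\le1$ and $\rho/d\to0$, the results are as follows.

| Regime | Protocols | Best worst-case error, divided by $s^2$ |
|---|---|---|
| $\zeta\to0$ | all | $1+o(1)$ |
| $\zeta\to0$, $\kappa\to\infty$ | fresh noise in each round | $\Omega(\log\kappa)$ |
| $\zeta=O(1)$ | all | $\Theta(1)$ |
| $\zeta\to\infty$ | all | $\Omega(\min\{L^2/s^2,\log\zeta\})$ and $O(\log^2\zeta)$ |

Our contributions, all for convex, Lipschitz and smooth losses, are the following.

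- We give a protocol, `Anchored-FL`, that spends almost all of the budget on one gradient and reuses it in every later update. Its error is $(1+O(\zeta^{2/7}))s^2$ for $\zeta\le1/12$ (Theorem 5.3).
- We prove a lower bound with the same constant for arbitrary interactive protocols (Theorem 6.2). This also determines the minimax excess risk (Corollary 6.4).
- We prove that accumulation is unavoidable when $\zeta$ is large, and is at most polylogarithmic (Theorems 6.3 and 5.4).
- We prove that no post-processing of freshly perturbed gradients or FedProx models reaches the optimum when $\kappa\to\infty$ and $\zeta\to0$ (Theorem 6.5).
- We determine the exact local constant for each fixed loss family as $\rho\to0$ and the sample grows. It is attained by changing only the covariance of the one reused noise vector (Theorem 6.6).

## 2 Related Work

**Rates of private optimization.** Optimal excess-risk rates are known up to constant or logarithmic factors, both with a trusted curator (Bassily et al., 2014) and with an untrusted server (Lowy and Razaviyayn, 2023; Gao et al., 2024). For one client and a $\lambda$-strongly convex objective, the mechanism of Gopi et al. (2022) has excess risk at most $s^2/\lambda$, without smoothness. In our smooth regime the exact value is $s^2/(2\lambda)$. For the gradient norm with convex losses, Arora et al. (2023) obtain a privacy error of order $s$ up to logarithms. To our knowledge, the exact constants and the threshold proved here are new.

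**Reusing earlier computation.** `Upcycled-FL` builds on Recycled ADMM (Zhang et al., 2018) and FedProx (Li et al., 2020). Our gradient-difference recursion is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Private versions appear in Arora et al. (2023), Lowy et al. (2023) and, closest to ours, DIFF2 (Murata and Suzuki, 2023). Lowy et al. (2024) combine the recursion with a private warm start. What we add is an uneven budget split and an analysis that charges the first noise vector once, with coefficient one. The output approximates objective perturbation (Chaudhuri et al., 2011), but needs neither a trusted curator nor a generalized linear model.

For large $\zeta$ we use a variant of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). Foster et al. also prove a logarithmic lower bound for stochastic gradient oracles. Theorem 6.5 is a high-dimensional relative of that bound, while Theorem 6.3 has no oracle restriction.

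**Lower bounds and exact constants.** Van Trees bounds for private FL appear in Cai et al. (2024) and Auddy et al. (2026). We bound Fisher information by mutual information as in Barnes and Özgür (2021), and use packing as in Hardt and Talwar (2010) and Bun and Steinke (2016). Exact constants are known for locally private parametric estimation (Steinberger, 2024) and for additive noise in high dimension (Wei et al., 2026). The ellipsoid functional in Theorem 6.6 and its dual form are those of Nikolov and Tang (2024), who study unbiased mean estimation.

## 3 Problem Formulation

Client $i\in[N]$ holds $n$ records, which we identify with their losses $\ell_{i1},\dots,\ell_{in}:\mathbb R^d\to\mathbb R$. For a public $\lambda>0$, the objective is
$$f(w)=\frac1N\sum_{i=1}^N F_i(w)+\frac\lambda2\|w\|^2,\qquad F_i=\frac1n\sum_{j=1}^n\ell_{ij}.$$
Its minimum value is $f^*$.

**Assumption 3.1.** Every loss is convex, $L$-Lipschitz and $\beta$-smooth.

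The clients' datasets may differ arbitrarily. We write
$$\kappa=1+\beta/\lambda,\qquad\gamma=s/L,\qquad\zeta=\kappa\gamma,\qquad\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}.$$

**FL protocol.** The clients and the server exchange finitely many messages. Each message may depend in any way on its sender's data, its sender's random coins and earlier messages. The server has no data. The transcript $\Pi$ contains all messages and the output $\hat w$.

**Differential privacy.** Two datasets are neighbors if one is obtained from the other by replacing one loss with the zero loss, as in Kairouz et al. (2021). Theorem 6.6 also covers arbitrary replacement. A protocol is *$\rho$-private* if, for all neighbors $D,D'$, the Rényi divergences satisfy
$$\mathrm D_\alpha\big(\Pi(D)\,\|\,\Pi(D')\big)\le\alpha\rho\qquad\text{for all }\alpha>1.$$
This is zero-concentrated differential privacy, the form of guarantee that the moments accountant gives for Gaussian noise. We use four facts from Bun and Steinke (2016).

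- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $b$ is $b^2/(2\sigma^2)$-private.
- Budgets add under adaptive composition.
- Transcripts of neighbors have Kullback–Leibler divergence at most $\rho$.
- For datasets $m$ neighboring steps apart, this divergence is at most $m^2\rho$.

The minimax error is
$$\mathcal R=\inf_{\rho\text{-private protocols}}\ \sup_D\ \mathbb E\|\nabla f(\hat w)\|^2,$$
where $D$ ranges over datasets satisfying Assumption 3.1.

## 4 Proposed Method: `Anchored-FL`

**Main idea.** A noisy gradient at a point $w_0$ is a first-order approximation of the losses that the server can reuse for free. We keep this approximation for the rest of training and ask the clients only for corrections. If $w_0$ is already near the solution, the corrections have small sensitivity and need only a vanishing share of the budget.

**Private releases.** Let $\phi$ map losses to vectors, with $\phi(0)=0$ and $\|\phi(\ell)\|\le\Delta$. In $\mathsf{Release}(\phi,\Delta,q)$, client $i$ sends
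$$\frac1n\sum_j\phi(\ell_{ij})+\mathcal N\Big(0,\frac{\Delta^2}{2q\rho n^2}I\Big),\tag{1}$$
and the server averages the messages. This uses a fraction $q$ of the budget. The averaged noise has second moment $\gamma^2\Delta^2/q$.

The subroutine $\mathsf{Pilot}(q)$ runs $T_0=\lceil4q/\gamma^2\rceil$ steps of projected gradient descent on the ball $\|w\|\le L/\lambda$. Step $t$ has size $2/(\lambda(t+1))$ and uses the gradient estimate $\lambda w+\mathsf{Release}(\nabla\ell(w),L,q/T_0)$. The subroutine returns the average of its query points, with weights proportional to $t$.

> **Algorithm 1: `Anchored-FL`** (for $\zeta\le1/12$)
>
> 1. Set $\eta=\zeta^{2/7}/4$ and $T=\lceil\sqrt\eta/\gamma\rceil$. Compute $w_0=\mathsf{Pilot}(\eta)$.
> 2. Release the anchor gradient $v_0=\lambda w_0+\mathsf{Release}(\nabla\ell(w_0),L,1-2\eta)$.
> 3. For $t=0,\dots,T-1$, set $w_{t+1}=w_t-v_t/(\beta+\lambda)$ and
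> $$v_{t+1}=v_t+\lambda(w_{t+1}-w_t)+\mathsf{Release}\big(\nabla\ell(w_{t+1})-\nabla\ell(w_t),\,\|v_t\|,\,\eta/T\big).$$
> 4. Output $\hat w=w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

For larger $\zeta$, we first improve the conditioning with proximal terms.

> **Algorithm 2** (for $\zeta>1/12$)
>
> 1. Set $K=\lceil\log_2(36\zeta)\rceil$, $\mu_k=2^k\lambda$ and $h_0=f$. If $\gamma>1/36$, output $0$ and stop.
> 2. For $k=0,\dots,K-1$, obtain $x_k$ by running $\mathsf{Pilot}(1/(2K))$ on $h_k$, and set $h_{k+1}(w)=f(w)+\frac{\mu_{k+1}}2\|w-x_k\|^2$.
> 3. Run Algorithm 1 on $h_K$ with budget $\rho/2$.

Up to a public translation and an additive constant, each $h_k$ with $k\ge1$ has the form in Section 3, with ridge parameter $\lambda+\mu_k$. The subroutines are run with that parameter.

**Discussion.** Write $v_t=\nabla f(w_t)+Z_t$. We will show that $Z_t$ stays close to $Z_0$ when $\zeta$ is small. Algorithm 1 therefore approximately minimizes $f(w)+\langle Z_0,w\rangle$. It can be viewed as objective perturbation with one noise vector for the whole run.

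## 5 Convergence Analysis

Assumption 3.1 is in force throughout. Proofs are in Appendix C.

**Lemma 5.1.** *The output $w$ of $\mathsf{Pilot}(q)$ satisfies $\mathbb E f(w)-f^*\le4s^2/(\lambda q)$.*

**Lemma 5.2.** *In Algorithm 1, for any anchor noise $Z_0$ that is centered given $w_0$,*
$$\sum_{t<T}\mathbb E\|v_t\|^2\le4\kappa\Big(\lambda\,\mathbb E[f(w_0)-f^*]+\tfrac12\mathbb E\|Z_0\|^2\Big).$$

The sum in Lemma 5.2 controls both the optimization error and the noise in the corrections. This gives the main upper bound.

**Theorem 5.3 (Training at the cost of one gradient).** *If $\zeta\le1/12$, Algorithm 1 satisfies*
$$\|\nabla f(\hat w)+Z_0\|_{L^2}\le31\zeta^{2/7}s,\qquad\|\nabla f(\hat w)\|_{L^2}\le(1+32\zeta^{2/7})\,s.$$

**Theorem 5.4.** *If $\zeta>1/12$, Algorithm 2 satisfies $\|\nabla f(\hat w)\|_{L^2}\le(6K+36)s$.*

The logarithm in Theorem 5.4 is that of $\kappa s/L$, which can be far smaller than $\kappa$. For problems without a ridge term, this removes all logarithms of the sample size.

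**Corollary 5.5.** *Suppose $F=\frac1N\sum_iF_i$ has a minimizer of norm at most a known $B>0$. Running the appropriate algorithm with $\lambda=s/B$ gives*
$$\|\nabla F(\hat w)\|_{L^2}=O\big(s\log(2+\beta B/L)\big).$$

## 6 Privacy and the Limits of Reuse

**Privacy analysis.** In each algorithm, the budget fractions sum to at most one.

**Theorem 6.1.** *Algorithms 1 and 2 are $\rho$-private.*

**The optimal trade-off.** The next two bounds allow any number of rounds, any messages and any local computation.

**Theorem 6.2 (The constant is optimal).** *Let $\delta=\max\{\gamma,\sqrt{\rho/d}\}$. For an absolute constant $C$, every $\rho$-private protocol satisfies*
$$\sup_D\|\nabla f(\hat w)\|_{L^2}\ge(1-C\delta^{1/4})\,s.$$
*It suffices to vary at most $\lceil\sqrt\delta\,n\rceil$ records per client over linear losses. The other records may be fixed arbitrarily and made public.*

**Theorem 6.3 (Accumulation above the threshold).** *There is an absolute constant $C$ such that, if $\rho\le1$, $\gamma\le1/12$ and $\zeta\ge C$, then*
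$$\mathcal R\ge\frac1C\min\{L^2,\ s^2\log\zeta\}.$$

**Corollary 6.4.** *Consider any sequence of problems with $\gamma\to0$ and $\rho/d\to0$.*

1. *If $\zeta\to0$, then $\mathcal R=(1+o(1))s^2$, and the minimax value of $\mathbb Ef(\hat w)-f^*$ is*
$$(1+o(1))\,\frac{dL^2}{4\lambda\rho Nn^2}.$$
2. *If $\zeta=O(1)$, then $\mathcal R=\Theta(s^2)$.*
3. *If $\zeta\to\infty$ and $\rho\le1$, then $\mathcal R/s^2\to\infty$.*

**Post-processing alone does not suffice.** Call a protocol *fresh-noise* if each client message is one of the following statistics plus independent noise $\mathcal N(0,\frac{\Delta^2}{2q\rho n^2}I)$:

- the average of the client's per-record gradients at a public point, each clipped to norm $\Delta$; or
- the FedProx model $\arg\min_w\{F_i(w)+\frac\lambda2\|w\|^2+\frac\mu2\|w-x\|^2\}$, optionally clipped, with $\Delta=L/(\lambda+\mu)$.

All parameters may be chosen adaptively from earlier messages. Each client's fractions $q$ must sum to at most one in every execution. The server is unrestricted.

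This class contains full-batch private gradient descent with any momentum, averaging or clipping schedule. It also contains `Upcycled-FedProx` with output noise calibrated to the standard sensitivity $L/(n(\lambda+\mu))$. Yin et al. use a different calibration, obtained by treating the clipped model as an average of per-record terms. We do not assume that representation.

**Theorem 6.5.** *If $\kappa\ge42$, every fresh-noise protocol satisfies*
$$\sup_D\mathbb E\|\nabla f(\hat w)\|^2\ge\frac1{512}\min\{L^2,\ s^2\log\kappa\}.$$

When $\kappa\to\infty$ and $\zeta\to0$, Algorithm 1 therefore beats every such protocol by an unbounded factor.

**The constant for a given loss family.** A particular model may be easier than the worst case. Fix $d$, $\lambda$, a matrix $W\succ0$, and a family $\mathcal L$ of losses satisfying Assumption 3.1. Privacy is now required only for datasets over $\mathcal L$. Write $\ell\sim\ell'$ if exchanging these losses produces neighbors. We allow either replacement by zero, with $0\in\mathcal L$, or arbitrary replacement. Define
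$$\Gamma(w)^2=\inf\big\{\operatorname{tr}(W\Sigma):\ \Sigma\succeq gg^\top\text{ for all }g=\nabla\ell(w)-\nabla\ell'(w),\ \ell\sim\ell'\big\}.$$

**Theorem 6.6 (Exact local minimax constant).** *Let $N,n,\rho$ and an integer $m$ vary so that*
$$m\to\infty,\qquad m/n\to0,\qquad m\rho\to0,\qquad m^2N\rho\to\infty.$$
*Let $D$ be a sequence of datasets over $\mathcal L$ whose minimizers converge to $w^\circ$. Let $\mathcal U$ consist of the datasets over $\mathcal L$ that differ from $D$ in at most $m$ records per client. Then*
$$\inf_{\rho\text{-private protocols}}\ \sup_{\mathcal U}\ \mathbb E\|W^{1/2}\nabla f(\hat w)\|^2=\frac{\Gamma(w^\circ)^2+o(1)}{2\rho Nn^2}.$$
*A version of Algorithm 1 that does not know $D$, $w^\circ$ or $m$ attains this value.*

A suitable $m$ exists whenever $\rho\to0$, $n\to\infty$ and $n^2N\rho\to\infty$. In this limit, the best possible protocol is characterized by the covariance of a single noise vector.

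## 7 Conclusion

For smooth convex losses with a ridge term, reuse can remove the accumulation of leakage entirely when $\kappa s/L\to0$. For $\rho/d\to0$, no further saving is possible. When $\rho\le1$ and $s/L\to0$, the accumulation becomes unbounded for every protocol as $\kappa s/L\to\infty$.

We have not closed the gap between $\log\zeta$ and $\log^2\zeta$ above the threshold, and we obtain no exact constant for nonsmooth losses. We also have not optimized the number of rounds, which is $O(K+\gamma^{-2})$ for Algorithm 2, or the lower-order term in Theorem 5.3. That term is small only for very small $\zeta$, so we make no claim about practical gains.

## Appendix A: Notation Table

| Symbol | Meaning |
|---|---|
| $N,n,d$ | number of clients, records per client, dimension |
| $L,\beta,\lambda$ | Lipschitz, smoothness and ridge parameters |
| $\rho$, $\Pi$ | privacy budget, transcript |
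| $s^2$ | $dL^2/(2\rho Nn^2)$, the error of one gradient release |
| $\kappa,\gamma,\zeta$ | $1+\beta/\lambda$, $s/L$, $\kappa\gamma$ |
| $v_t,Z_t$ | the server's gradient estimate and its error |

## Appendix B: Lemmas

**Lemma B.1.** *Suppose the clients' datasets are independent and each takes finitely many values.*

*(a) They remain independent given $\Pi$.*

*(b) Let $P$ and $Q$ be the transcript laws under two such product distributions. Let $P^{(i)}$ be the law when only client $i$ is switched from the first distribution to the second. Then $\mathrm{KL}(P\|Q)=\sum_i\mathrm{KL}(P\|P^{(i)})$.*

*Proof.* Given the earlier messages, the law of a client's next message depends on the datasets only through its own. Group these conditional densities by sender, and absorb the server's factors into the dominating measure. The transcript density is then $\prod_ip_i(\pi\mid D_i)$, and Bayes' rule gives (a).

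Averaging over independent datasets gives densities $\prod_ip_i$ and $\prod_iq_i$ for $P$ and $Q$. Both sides of (b) equal $\sum_i\mathbb E_P\log(p_i/q_i)$. ∎

**Lemma B.2.** *Given $\theta\in[-a,a]^{d'}$, let the clients' datasets be independent, with a fixed finite support and smooth positive probabilities. Let $S_i$ be the score of client $i$'s dataset. Suppose $\mathbb E_\theta\|\mathbb E_\theta[S_i\mid\Pi]\|^2\le J$ for all $i$ and $\theta$. Draw the coordinates of $\theta$ independently from the density $a^{-1}\cos^2(\pi x/(2a))$. Then every estimator $\hat\theta(\Pi)$ and all weights $\nu_k\ge0$ satisfy*
$$\mathbb E\sum_k\nu_k(\hat\theta_k-\theta_k)^2\ge\frac{(\sum_k\sqrt{\nu_k})^2}{NJ+d'\pi^2/a^2}.$$

*Proof.* The score of $\Pi$ is $\sum_i\mathbb E_\theta[S_i\mid\Pi]$. For $i\ne i'$, Lemma B.1(a) gives
$$\mathbb E_\theta\big\langle\mathbb E_\theta[S_i\mid\Pi],\mathbb E_\theta[S_{i'}\mid\Pi]\big\rangle=\mathbb E_\theta\langle S_i,S_{i'}\rangle=0.$$
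So the diagonal entries $I_k(\theta)$ of the Fisher information of $\Pi$ sum to at most $NJ$. The prior has information $\pi^2/a^2$ per coordinate. The van Trees inequality (Gill and Levit, 1995) states that
$$\mathbb E(\hat\theta_k-\theta_k)^2\ge\big(\mathbb EI_k+\pi^2/a^2\big)^{-1}.$$
Multiply by $\nu_k$, sum, and apply Cauchy–Schwarz. ∎

Let $H_r(x)=\|x\|^2/(2r)$ for $\|x\|\le r$, and $H_r(x)=\|x\|-r/2$ otherwise. This function is convex, $1$-Lipschitz and $(1/r)$-smooth.

**Lemma B.3.** *Let $u$ be uniform in the ball of radius $R=c/(2\lambda)>r$ about a point $u_0$.*

*(a) If $f(w)=\frac\lambda2\|w-u_0\|^2+c'H_r(w-u)+\mathrm{const}$ with $c'\ge c$, then $\|\nabla f(w)\|\ge c/2$ whenever $\|w-u\|>r$.*

*(b) If the transcript laws satisfy $\mathrm{KL}(P_u\|Q)\le I$ for a fixed $Q$ and all $u$, then*
$$\Pr(\|\hat w-u\|\le r)\le\frac{I+\log2}{d\log(R/r)}.$$

*Proof.* For (a), the gradient is
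$$\lambda(u-u_0)+(\lambda\|w-u\|+c')\frac{w-u}{\|w-u\|},$$
whose norm is at least $c'-\lambda R\ge c/2$.

For (b), if the transcript were drawn from $Q$ independently of $u$, the event would have probability at most $(r/R)^d$. If its true probability is $p$, data processing gives $I\ge pd\log(R/r)-\log2$. ∎

## Appendix C: Proofs

### Proof of Lemma 5.1

Lacoste-Julien et al. (2012) prove the following for projected stochastic gradient descent with the steps and weights used by $\mathsf{Pilot}$. If the objective is $\lambda$-strongly convex and the unbiased gradient estimates have second moment at most $G^2$, the expected gap is at most $2G^2/(\lambda(T_0+1))$.

The ball $\|w\|\le L/\lambda$ contains the minimizer, and $\|\nabla f\|\le2L$ on it. We may therefore take
$$G^2=4L^2+s^2T_0/q\le2s^2T_0/q.\qquad∎$$

### Proof of Lemma 5.2

Since $\zeta\le1/12$, we have $\sqrt\eta=\zeta^{1/7}/2\ge\zeta\ge\gamma$. Hence
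$$\frac{\sqrt\eta}\gamma\le T\le\frac{2\sqrt\eta}\gamma,\qquad\frac{\kappa\gamma^2T}\eta\le4\zeta^{6/7}\le\frac12.\tag2$$
Let $\mathbb E_t$ condition on the history through $v_t$, which determines $w_{t+1}$. The increment $\xi_t=Z_{t+1}-Z_t$ is the noise of one release, so
$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t\|^2=\frac{\gamma^2T}\eta\|v_t\|^2.\tag3$$
All second moments are finite by induction on $t$.

Define the optimality gap of the perturbed objective,
$$\Phi(w,Z)=f(w)+\langle Z,w\rangle+\psi(Z)\ge0,\qquad\psi(Z)=-\min_x\{f(x)+\langle Z,x\rangle\}.$$
Because $f$ is $\lambda$-strongly convex, $\psi$ is $(1/\lambda)$-smooth. Thus, for fixed $w,Z$ and centered $\xi$,
$$\mathbb E\,\Phi(w,Z+\xi)\le\Phi(w,Z)+\frac{\mathbb E\|\xi\|^2}{2\lambda}.\tag4$$

The function $\Phi(\cdot,Z_t)$ is $\kappa\lambda$-smooth and has gradient $v_t$ at $w_t$. The step to $w_{t+1}$ therefore lowers it by at least $\|v_t\|^2/(2\kappa\lambda)$. By (2)–(4),
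$$\mathbb E_t\Phi(w_{t+1},Z_{t+1})\le\Phi(w_t,Z_t)-\Big(1-\frac{\kappa\gamma^2T}\eta\Big)\frac{\|v_t\|^2}{2\kappa\lambda}\le\Phi(w_t,Z_t)-\frac{\|v_t\|^2}{4\kappa\lambda}.$$
Summing gives $\sum_t\mathbb E\|v_t\|^2\le4\kappa\lambda\,\mathbb E\Phi(w_0,Z_0)$. Applying (4) with $Z=0$ and $\xi=Z_0$ finishes the proof. ∎

### Proof of Theorem 5.3

Here $\mathbb E\|Z_0\|^2=s^2/(1-2\eta)\le2s^2/\eta$. Lemmas 5.1 and 5.2 give
$$V:=\sum_{t<T}\mathbb E\|v_t\|^2\le20\kappa s^2/\eta.$$
We have $\zeta\eta^{-3/2}=8\zeta^{4/7}$. By (2), (3) and orthogonality of martingale increments,
$$\mathbb E\|v_\tau\|^2=\frac VT\le160\,\zeta^{4/7}s^2,\qquad\mathbb E\|Z_\tau-Z_0\|^2\le\frac{\gamma^2TV}\eta\le320\,\zeta^{4/7}s^2.$$
Now $\nabla f(\hat w)+Z_0=v_\tau-(Z_\tau-Z_0)$ and $\sqrt{160}+\sqrt{320}<31$. This proves the first bound. The second follows from $\|Z_0\|_{L^2}\le(1+2\eta)s$, which holds for $\eta\le1/4$. ∎

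### Proof of Theorem 5.4

If $\gamma>1/36$, then $\|\nabla f(0)\|\le L\le36s$. Assume $\gamma\le1/36$.

Let $u_k$ minimize $h_k$, and put $g_k=\nabla f(u_k)$ and $e_k=h_k(x_k)-h_k(u_k)$. Then $g_0=0$ and $g_{k+1}=\mu_{k+1}(x_k-u_{k+1})$. Lemma 5.1 gives $\mathbb Ee_k\le8Ks^2/\mu_k$.

Convexity of $h_k-f$ gives the first inequality below, and convexity of $f$ gives the other two:
$$\begin{aligned}
e_k&\ge f(x_k)-f(u_k)-\langle g_k,x_k-u_k\rangle,\\
f(x_k)&\ge f(u_{k+1})+\|g_{k+1}\|^2/\mu_{k+1},\\
f(u_{k+1})&\ge f(u_k)+\langle g_k,x_k-u_k\rangle-\langle g_k,g_{k+1}\rangle/\mu_{k+1}.
\end{aligned}$$
Adding them yields $\|g_{k+1}\|^2-\langle g_k,g_{k+1}\rangle\le\mu_{k+1}e_k$, and hence
$$\|g_{k+1}\|^2\le\|g_k\|^2+2\mu_{k+1}e_k.$$
Therefore $\mathbb E\|g_K\|^2\le32K^2s^2$.

In the last step of the algorithm, $s$ is replaced by $\sqrt2s$, and $\zeta$ by a number at most $\sqrt2(\gamma+2^{-K}\zeta)<1/12$. Theorem 5.3 gives $\|\nabla h_K(\hat w)\|_{L^2}\le25s$. Finally,
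$$\nabla h_K(\hat w)=(\nabla f(\hat w)-g_K)+\mu_K(\hat w-u_K).$$
The two terms have nonnegative inner product, so $\|\nabla f(\hat w)-g_K\|\le\|\nabla h_K(\hat w)\|$. The triangle inequality completes the proof. ∎

### Proof of Corollary 5.5

If $\gamma\ge1$, every point has $\|\nabla F\|\le s$. Otherwise $\zeta\le1+\beta B/L$. Let $w^\dagger$ be the given minimizer. Then
$$\nabla f(\hat w)-\lambda w^\dagger=\nabla F(\hat w)+\lambda(\hat w-w^\dagger),$$
and the terms on the right have nonnegative inner product. Thus $\|\nabla F(\hat w)\|\le\|\nabla f(\hat w)\|+s$. Apply Theorem 5.3 or 5.4. ∎

### Proof of Theorem 6.1

Given the earlier messages, the statistic in (1) has sensitivity at most $\Delta/n$, so its release is $q\rho$-private. The bound $\Delta=\|v_t\|$ in Step 3 is public, and it is valid because
$$\|\nabla\ell(w_{t+1})-\nabla\ell(w_t)\|\le\beta\|w_{t+1}-w_t\|\le\|v_t\|.$$
Given the history, the other parties' messages do not depend on the changed record. Adaptive composition gives the result. ∎

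### Proof of Theorem 6.2

We may assume that $\delta$ is smaller than an absolute constant. Put
$$m_0=\gamma n=\sqrt{\frac d{2\rho N}},\qquad m=\lceil m_0/\sqrt\delta\rceil\le\lceil\sqrt\delta\,n\rceil,\qquad a=\delta^{1/4}.$$
Given $\theta\in[-a,a]^d$, give each client $m$ losses $w\mapsto-\frac L{\sqrt d}\langle z,w\rangle$. The vectors $z\in\{\pm1\}^d$ are independent, with independent coordinates and mean $\theta$. Fix the other records.

*Information in one record.* Fix $\theta$ and one such vector $z$. Let $Q$ be the transcript law when its loss is replaced by zero. Privacy and joint convexity of the divergence give
$$I(z;\Pi)\le\mathbb E_z\mathrm{KL}(P_{\Pi\mid z}\|Q)\le\rho.$$
By Pinsker's inequality and independence of the coordinates,
$$\mathbb E\|\mathbb E[z\mid\Pi]-\theta\|^2\le2\sum_kI(z_k;\Pi)\le2I(z;\Pi)\le2\rho.$$
The score of $z$ has coordinates $(z_k-\theta_k)/(1-\theta_k^2)$. By the triangle inequality over the $m$ records, Lemma B.2 applies with $J=2\rho m^2/(1-a^2)^2$.

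*Reduction to estimation.* Let $A=mL/(n\sqrt d)$, and let $\bar z$ be the mean of all $Nm$ vectors. Then $\nabla f(w)=G(w)-A\bar z$ for a fixed function $G$. Set $\hat\theta=G(\hat w)/A$, so that $\nabla f(\hat w)=A(\hat\theta-\bar z)$.

We have $\mathbb E\|\bar z-\theta\|^2\le d/(Nm)$. Under the prior of Lemma B.2,
$$\begin{aligned}
\|\nabla f(\hat w)\|_{L^2}&\ge A\|\hat\theta-\theta\|_{L^2}-A\sqrt{\frac d{Nm}}\\
&\ge s\left[\Big(\frac1{(1-a^2)^2}+\frac{\pi^2m_0^2}{a^2m^2}\Big)^{-1/2}-\sqrt{\frac{2\rho m}d}\right].
\end{aligned}$$
Here $a^2=\sqrt\delta$, $m_0^2/(a^2m^2)\le\sqrt\delta$ and $2\rho m/d\le\sqrt{2\delta}+2\delta^2$. The bracket is therefore $1-O(\delta^{1/4})$. The worst-case error is at least this average error. ∎

### Proof of Theorem 6.3

Let $c=\min\{L,s\sqrt{(\log\zeta)/56}\}$. For $C$ large enough, the hypotheses give $c\ge12s$ and $\kappa\ge2$. Use Lemma B.3 with $u_0=0$ and $r=L/\beta$. Then
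$$\frac Rr=\frac{c(\kappa-1)}{2L}\ge\frac{c\,\zeta}{4s}\ge\zeta.$$

Each record will be either zero or $LH_r(w-u)$, which satisfies Assumption 3.1. Let $Q$ be the transcript law when all records are zero. Put $x=cn/L$, so that $N\rho x^2=dc^2/(2s^2)$.

*Case $x\ge1/2$.* Give each client $m=\lceil x\rceil\le\min\{2x,n\}$ nonzero records. Then $c'=mL/n\ge c$. Lemma B.1(b) and group privacy give $\mathrm{KL}(P_u\|Q)\le4N\rho x^2$.

*Case $x<1/2$.* Independently give each client one nonzero record with probability $2x$. Let $P^{(i,+)}$ be the transcript law conditioned on client $i$ having this record. Then $P_u=(1-2x)P^{(i)}+2xP^{(i,+)}$. Privacy at order two and joint convexity of $\chi^2$ give
$$\mathrm{KL}(P_u\|P^{(i)})\le4x^2\chi^2(P^{(i,+)}\|P^{(i)})\le4x^2(e^{2\rho}-1)\le28\rho x^2.$$
By Lemma B.1(b), $\mathrm{KL}(P_u\|Q)\le28N\rho x^2$.

The number $X$ of nonzero records has mean $2Nx$ and variance at most $2Nx$. Also $Nx=(c/s)\sqrt{dN/(2\rho)}\ge8$. By Chebyshev's inequality, $c'=XL/(Nn)\ge c$ with probability at least $3/4$.

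*Conclusion.* In both cases,
$$\mathrm{KL}(P_u\|Q)\le14dc^2/s^2\le\tfrac14d\log\zeta.$$
Lemma B.3(b) gives $\Pr(\|\hat w-u\|\le r)\le1/2$ for large $C$. By part (a), $\|\nabla f(\hat w)\|\ge c/2$ with probability at least $1/4$. Thus $\mathcal R\ge c^2/16$. ∎

### Proof of Corollary 6.4

The claims about $\mathcal R$ follow from Theorems 5.3, 5.4 and 6.1–6.3. Strong convexity gives $f(w)-f^*\le\|\nabla f(w)\|^2/(2\lambda)$, which yields the upper bound on excess risk. Equality holds when all losses are linear. Theorem 6.2, with the fixed records equal to zero, therefore gives the matching lower bound. ∎

### Proof of Theorem 6.5

Let $\Lambda=\log((\kappa-1)/2)$, so that $\Lambda\ge\max\{3,\frac12\log\kappa\}$. Set $c=\min\{L/4,s\sqrt{\Lambda/32}\}$ and $r=c/\beta$. For a unit vector $e$, let every record be
$$\ell_u(w)=\frac L2\langle e,w\rangle+cH_r(w-u).$$
This loss satisfies Assumption 3.1. Lemma B.3 applies with $u_0=-Le/(2\lambda)$, $c'=c$ and $\log(R/r)=\Lambda$. Let $Q$ be the transcript law when the term $cH_r$ is removed from every record.

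For a fixed history, removing this term changes each permitted statistic by at most $4c\Delta/L$.

- A per-record gradient changes by at most $c$, along a segment on which its norm is at least $L/4$. Clipping to norm $\Delta$ is $(4\Delta/L)$-Lipschitz along that segment.
- A FedProx model changes by at most $c/(\lambda+\mu)=c\Delta/L$, by strong convexity. Clipping cannot increase this change.

A message with budget fraction $q$ therefore contributes at most $16q\rho n^2c^2/L^2$ to the divergence. By the chain rule,
$$\mathrm{KL}(P_u\|Q)\le\frac{16N\rho n^2c^2}{L^2}=\frac{8dc^2}{s^2}\le\frac{d\Lambda}4.$$
Lemma B.3 shows that $\|\nabla f(\hat w)\|\ge c/2$ with probability at least $1/2$. The error is at least $c^2/8$, which implies the claim. ∎

### Proof of Theorem 6.6

Write $\varepsilon_n=(2\rho Nn^2)^{-1/2}$. Then $s=\Theta(\varepsilon_n)$ and $\zeta\to0$. By strong convexity, minimizers of datasets in $\mathcal U$ lie within $2mL/(n\lambda)$ of the minimizer for $D$. They therefore converge to $w^\circ$ uniformly.

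**Upper bound.** For every $t>0$,
$$(g+e)(g+e)^\top\preceq(1+t)gg^\top+(1+1/t)\|e\|^2I.$$
Optimizing $t$ shows that $\Gamma$ is $2\beta\sqrt{\operatorname{tr}W}$-Lipschitz.

Run Algorithm 1 with the parameters for budget $\rho/4$, which covers the doubled sensitivity under arbitrary replacement. Change only Step 2. Choose a rational matrix $\Sigma\succ0$ that is feasible for $\Gamma(w_0)$ and has $\operatorname{tr}(W\Sigma)\le\Gamma(w_0)^2+\eta$. Each client uses anchor noise of covariance $\Sigma/(2(1-2\eta)\rho n^2)$. Every gradient difference $g$ between neighboring losses satisfies $g^\top\Sigma^{-1}g\le1$, so this release is $(1-2\eta)\rho$-private. The protocol is thus $\rho$-private.

Since $\Gamma$ is bounded, $\mathbb E\|Z_0\|^2=O(s^2)$, which is eventually at most $2s^2/\eta$. The proof of the first bound in Theorem 5.3 applies and gives $\|\nabla f(\hat w)+Z_0\|_{L^2}=o(\varepsilon_n)$. Lemma 5.1 gives $w_0\to w^\circ$ in $L^2$, uniformly over $\mathcal U$. Hence
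$$\mathbb E\|W^{1/2}Z_0\|^2\le\frac{\varepsilon_n^2\,(\mathbb E\Gamma(w_0)^2+\eta)}{1-2\eta}=\varepsilon_n^2\big(\Gamma(w^\circ)^2+o(1)\big).$$

**Lower bound.** We may assume $\Gamma(w^\circ)>0$. We may also restrict to a subsequence on which the protocol's worst-case error is $O(\varepsilon_n^2)$. Strong convexity then gives $\hat w\to w^\circ$ in $L^2$, uniformly over $\mathcal U$.

*Step 1: duality.* Let $\mathcal M$ be the closed convex hull of the matrices $gg^\top$ with $g=W^{1/2}(\nabla\ell(w^\circ)-\nabla\ell'(w^\circ))$ and $\ell\sim\ell'$. This set is compact. We have
$$2\Gamma(w^\circ)=\inf_{\Sigma\succ0}\max_{M\in\mathcal M}\{\operatorname{tr}\Sigma+\operatorname{tr}(\Sigma^{-1}M)\}=2\max_{M\in\mathcal M}\operatorname{tr}M^{1/2}.$$
The first equality follows by optimizing the scale of $\Sigma$. The second follows from the minimax theorem, since the expression is convex in $\Sigma$ and affine in $M$.

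Fix $\epsilon>0$. By rational approximation, there is a finite list of pairs $\ell_j^+\sim\ell_j^-$, with repetitions allowed, for which
$$g_j(w)=W^{1/2}(\nabla\ell_j^+(w)-\nabla\ell_j^-(w)),\qquad M=\operatorname{avg}_j\,g_j(w^\circ)g_j(w^\circ)^\top$$
satisfy $\operatorname{tr}M^{1/2}\ge\Gamma(w^\circ)-\epsilon$. Round $m$ down to a multiple of the length of this list, and repeat the list to index $j\in[m]$.

Let $\nu_1,\dots,\nu_{d'}$ be the positive eigenvalues of $M$, with orthonormal eigenvectors $e_k$. Define $\varphi_j\in\mathbb R^{d'}$ by $\varphi_{jk}=\langle g_j(w^\circ),e_k\rangle/\sqrt{\nu_k}$. Then
$$\sum_{j\le m}\varphi_j\varphi_j^\top=mI,\qquad\frac1m\sum_{j\le m}\langle\theta,\varphi_j\rangle\,g_j(w^\circ)=\sum_k\theta_k\sqrt{\nu_k}\,e_k.\tag5$$

*Step 2: information.* Fix $A>0$ and let $a=A/(m\sqrt{N\rho})\to0$. Given $\theta\in[-a,a]^{d'}$, draw independent signs $b_{ij}$ with mean $\langle\theta,\varphi_j\rangle$. For $j\le m$, replace record $j$ of client $i$ by $\ell_j^{b_{ij}}$.

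Fix $\theta$ and one sign $b$. Let $p=\Pr(b=1)=1/2+o(1)$, and let $p_+,p_-$ be the transcript densities given its two values. Both divergences between these laws are at most $\rho$. Since $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, we get $\int(p_+-p_-)^2/(p_++p_-)\le\rho$. Consequently,
$$\operatorname{Var}(\mathbb E[b\mid\Pi])=4p^2(1-p)^2\int\frac{(p_+-p_-)^2}{pp_++(1-p)p_-}\le(1+o(1))\frac\rho2.$$
The score of client $i$ is
$$S_i=\sum_j\varphi_j\,\frac{b_{ij}-\langle\theta,\varphi_j\rangle}{1-\langle\theta,\varphi_j\rangle^2}.$$
By (5), $\|\sum_jx_j\varphi_j\|^2\le m\sum_jx_j^2$ for all real $x_j$. Lemma B.2 thus applies with $J=(1+o(1))m^2\rho/2$.

*Step 3: reduction to estimation.* For a function $G$ that does not depend on the signs,
$$W^{1/2}\nabla f(w)=G(w)+\frac1{2Nn}\sum_{i,j}b_{ij}\,g_j(w).$$
The functions $g_j$ are bounded and come from a fixed finite list. Replacing the signs by their means therefore causes an error whose supremum over $w$ has $L^2$ norm $O(\sqrt{m/N}/n)$. This is $o(\varepsilon_n)$ because $m\rho\to0$.

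Replacing $g_j(\hat w)$ by $g_j(w^\circ)$ then causes an error $O(ma/n)\|\hat w-w^\circ\|$. This is $o(\varepsilon_n)$ in $L^2$, because $ma/n=O(\varepsilon_n)$. By (5),
$$W^{1/2}\nabla f(\hat w)=G(\hat w)+\frac m{2n}\sum_k\theta_k\sqrt{\nu_k}\,e_k+o_{L^2}(\varepsilon_n).$$

Set $\hat\theta_k=-2n\langle G(\hat w),e_k\rangle/(m\sqrt{\nu_k})$. The squared norm of the sum of the first two terms is at least $(m/2n)^2\sum_k\nu_k(\hat\theta_k-\theta_k)^2$. By Lemma B.2, its expectation is at least
$$\Big(\frac m{2n}\Big)^2\frac{(\operatorname{tr}M^{1/2})^2}{(1+o(1))Nm^2\rho/2+d'\pi^2/a^2}=\frac{\varepsilon_n^2\,(\operatorname{tr}M^{1/2})^2}{1+o(1)+2d'\pi^2/A^2}.$$
Take the limit along the sequence, then let $A\to\infty$ and $\epsilon\to0$. ∎
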